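# Convergence of the iterates of a subspace limited memory BFGS algorithm for bound constrained quasiconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Xiao and Wei for an active set limited memory BFGS algorithm states that all accumulation points are stationary, provided that the eigenvalues of the reduced matrices stay between two positive constants. Under the same condition, and for a Lipschitz continuous gradient, it is proved that the whole sequence converges and has finite length if the objective is quasiconvex near one accumulation point. If the objective is quasiconvex on the box and attains its minimum, the length is bounded in terms of the initial error, with a constant that depends on the dimension. In that case only $O(\varepsilon^{-1})$ iterates have a projected gradient of norm at least $\varepsilon$. No Łojasiewicz inequality is assumed, and consecutive matrices need not be related.

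*Keywords:* Bound constrained problem; Limited memory method; Variable metric; Quasiconvex function; Convergence of iterates

## 1. Introduction

We are concerned with the problem

$$\min\ f(x)\quad\text{s.t. } l\le x\le u, \tag{1.1}$$

where $x\in R^n$, $-\infty\le l_i<u_i\le+\infty$, and the gradient of $f$ is Lipschitz continuous on the feasible set.

The methods of Bertsekas [3] and of Ni and Yuan [18] estimate the active bounds, scale the gradient in the remaining variables, and search along a projected path (see [19] for complexity bounds for the former). Xiao and Wei [20] combined the estimate of Facchinei, Júdice and Soares [11] with the limited memory BFGS update [15]. Their main result [20, Theorem 3.1] concerns a $C^2$ function on a bounded box and reduced matrices with eigenvalues in a fixed interval $[\rho_1,\rho_2]\subset(0,\infty)$. It asserts that every accumulation point is stationary.

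That theorem does not say whether the iterates converge. Some structure is needed for this, since descent iterations on a $C^\infty$ function can have a continuum of accumulation points [1]. Even on smooth convex functions, several classical methods can fail to converge [6]. Three kinds of positive results are available.

The first kind assumes a Kurdyka–Łojasiewicz inequality (see [1,2,13]). Uniformly bounded scalings are then harmless, but smooth convex functions need not satisfy such an inequality [5]. For a safeguarded limited memory BFGS method, Mannel [16] obtains convergence of the iterates when $f$ is strongly convex near an accumulation point.

The second kind uses Fejér monotonicity. It covers steepest descent on quasiconvex functions [14]. It covers variable metrics $D_k$ on convex functions under conditions such as $D_{k+1}\preceq(1+\zeta_k)D_k$ with $\sum\zeta_k<\infty$ (see [7,8]). Nothing in the limited memory update enforces a condition of this type.

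The third kind goes back to Manselli and Pucci [17], who bounded the length of steepest descent curves of quasiconvex functions through the mean width of the remaining part of the curve. The argument extends to self-contracted curves [9], and thereby to Euclidean gradient and proximal methods on convex functions [4,12]. The closest geometric work is [10], where relaxed forms of self-contractedness are shown to give finite length in the plane, or when the relaxation is small in terms of the dimension. The same paper shows that a relaxed cone condition allows infinite length in $R^3$. These results do not cover arbitrary $n$ and $\rho_2/\rho_1$.

In this paper, we keep the algorithm and the matrix assumption of [20], recover the theorem proved there, and add two conclusions. First, if $f$ is quasiconvex near one accumulation point, then the whole sequence converges and has finite length. Second, if $f$ is quasiconvex on the feasible set and has a minimizer $x^*$ there, then

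$$\sum_k\|x^{k+1}-x^k\|+\sum_k\|[x^k-\nabla f(x^k)]^+-x^k\|\le \text{const}\cdot(\|x^0-x^*\|+\chi_0).$$

Here $\chi_0$ is the stationarity measure (2.2) at $x^0$. The constant depends on $n$, the Lipschitz constant, $\rho_1,\rho_2$ and the constants of the line search and the active set estimate. The box and the level sets may be unbounded, provided that the active set parameters are then bounded away from zero. Quasiconvexity is needed only after a bi-Lipschitz change of variables.

To our knowledge, convergence of the iterates under eigenvalue bounds alone is new even for unconstrained convex problems. The main tool is a length bound for sequences in which every point is separated from the convex hull of its successors by a fixed fraction of the next step (Lemma 3.4). Its proof combines the mean width idea of [17,9] with an induction on the dimension.

The algorithm is recalled in Section 2 and analyzed in Section 3. Section 4 gives two examples with general positive definite matrices. They show that $\rho_2$ cannot be replaced by a sequence tending to infinity, and that the constant must grow at least exponentially with $n$.

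**Notation.** The feasible set is $K$, the projection onto it is $[\cdot]^+$, and $\|\cdot\|$ is the Euclidean norm. We write $g^k=\nabla f(x^k)$ and $f_k=f(x^k)$. The $i$th partial derivative is $\nabla f_i$, and $g_F$ is the subvector of $g$ with indices in $F$.

## 2. Algorithm

A point $x\in K$ is stationary (a KKT point) for (1.1) if the continuous function

$$r(x)=\|[x-\nabla f(x)]^+-x\|$$

vanishes at $x$. As in [11,20], let $a_i,b_i$ be nonnegative continuous functions on $K$, bounded above by some $\bar a\ge1$, such that $a_i(x)>0$ when $x_i=l_i$ and $b_i(x)>0$ when $x_i=u_i$. Put

$$\begin{aligned}
L(x)&=\{i: x_i\le l_i+a_i(x)\nabla f_i(x)\},\\
U(x)&=\{i: x_i\ge u_i+b_i(x)\nabla f_i(x)\},\\
F(x)&=\{1,\dots,n\}\setminus(L(x)\cup U(x)).
\end{aligned}\tag{2.1}$$

Then $\nabla f_i(x)\ge0$ on $L(x)$ and $\nabla f_i(x)\le0$ on $U(x)$. These two sets are disjoint, because a common index would give $l_i=x_i=u_i$. Let $\hat x$ have components $l_i$ on $L(x)$, $u_i$ on $U(x)$ and $x_i$ on $F(x)$. We measure stationarity by

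$$\chi(x)=\Big(\nabla f(x)^{T}(x-\hat x)+\|\nabla f(x)_{F(x)}\|^2\Big)^{1/2},\qquad \chi_k=\chi(x^k). \tag{2.2}$$

**Lemma 2.1.** *Let $x,y\in K$ and $g=\nabla f(x)$. Then*

$$\|x-\hat x\|^2\le\bar a\,g^T(x-\hat x),\qquad r(x)\le\chi(x), \tag{2.3}$$

$$-g^T(y-x)\le\chi(x)^2+\chi(x)\|y-x\|. \tag{2.4}$$

**Proof.** For $i\in L(x)$ we have $0\le x_i-l_i\le\bar a g_i$, and hence $(x_i-l_i)^2\le\bar a g_i(x_i-l_i)$. The $i$th component of $[x-g]^+-x$ has square $\min\{g_i,x_i-l_i\}^2\le g_i(x_i-l_i)$. Also $-g_i(y_i-x_i)\le g_i(x_i-l_i)$. The indices in $U(x)$ are symmetric.

For $i\in F(x)$, the $i$th component of $[x-g]^+-x$ has modulus at most $|g_i|$. Summing over $i$, and using the Cauchy–Schwarz inequality on $F(x)$ for (2.4), completes the proof. □

Let $F^k=F(x^k)$, and let $\overline H^k$ be a symmetric positive definite matrix of order $|F^k|$. The search direction is

$$d^k_i=\hat x^k_i-x^k_i\quad(i\notin F^k),\qquad d^k_{F^k}=-\overline H^kg^k_{F^k}. \tag{2.5}$$

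By (2.3), $d^k=0$ if and only if $\chi_k=0$, and in that case $x^k$ is stationary. A steplength $\alpha$ is accepted if

$$f([x^k+\alpha d^k]^+)\le f_k+\sigma\alpha\Delta_k. \tag{2.6}$$

The slope $\Delta_k$ may be either $(g^k)^Td^k$ or the right derivative at $\alpha=0$ of the left side of (2.6). Both readings occur in [20], and our analysis covers both.

In the limited memory method, $\overline H^k$ is the principal submatrix on $F^k$ of a matrix $H^k$. The latter is obtained from $\theta I$, with $\theta>0$ fixed, by at most $m$ updates

$$H\leftarrow V^THV+\frac{ss^T}{s^Ty},\qquad V=I-\frac{ys^T}{s^Ty}, \tag{2.7}$$

using stored pairs $s=x^{j+1}-x^j$, $y=g^{j+1}-g^j$ with $s^Ty>0$.

**Algorithm 2.1** (PAL-BFGS [20]).

*Step 0.* Choose $x^0\in K$, $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$. Set $k=0$.

*Step 1.* Form the sets (2.1) at $x^k$, the matrix $\overline H^k$ and the direction (2.5).

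*Step 2.* Stop if $d^k=0$.

*Step 3.* Let $\alpha_k$ be the first of $1,\beta,\beta^2,\dots$ that satisfies (2.6).

*Step 4.* Set $x^{k+1}=[x^k+\alpha_kd^k]^+$, update the stored pairs, increase $k$ by one and return to Step 1.

**Remark.** Section 3 uses the matrices only through Assumption 3.1 below. The results therefore hold for every other rule that satisfies this assumption.

## 3. Convergence analysis

Our first assumption is that of [20]. The second is weaker than the hypotheses on $f$ and $K$ used there. Both are in force for all statements about the algorithm in this section.

**Assumption 3.1.** There are constants $0<\rho_1\le1\le\rho_2$ such that the eigenvalues of all the matrices $\overline H^k$ lie in $[\rho_1,\rho_2]$.

**Assumption 3.2.** The function $f$ is continuously differentiable near $K$, and $\nabla f$ is Lipschitz continuous on $K$ with constant $\Lambda$. Either $K$ is bounded, or the functions $a_i,b_i$ have a positive lower bound.

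**Lemma 3.1.** *There is $a\in(0,1]$ such that $x_i-a\nabla f_i(x)\in[l_i,u_i]$ for all $x\in K$ and $i\in F(x)$.*

**Proof.** By symmetry, let $\nabla f_i(x)>0$. We know that $x_i-l_i>a_i(x)\nabla f_i(x)$. If all the $a_i,b_i$ are at least $a_0>0$, take $a=\min\{1,a_0\}$.

If $K$ is bounded, the positive continuous functions $\max\{a_i(x),x_i-l_i\}$ and $\max\{b_i(x),u_i-x_i\}$ have a common lower bound $a_0>0$. Thus $a_i(x)\ge a_0$ or $x_i-l_i\ge a_0$. In both cases $a=\min\{1,a_0/G\}$ works, where $G=1+\max_K\|\nabla f\|$. □

The argument in [20] relies on a positive lower bound for the largest feasible step along $d^k$. However, a free variable may lie on a bound while $d^k$ points outward. We therefore estimate the effect of the projection directly.

**Lemma 3.2.** *Step 3 is finite. There are constants $c_1>0$ and $c_2,c_3\ge1$, depending only on $\Lambda,\rho_1,\rho_2,a,\bar a,\sigma,\beta$, such that*

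$$f_k-f_{k+1}\ge c_1\chi_k^2,\qquad\|x^{k+1}-x^k\|\le c_2\chi_k,\qquad\chi_{k+1}\le c_3\chi_k. \tag{3.1}$$

**Proof.** We omit the index $k$ and put $c_2=\max\{\bar a,\rho_2\}$. From (2.3) and (2.5),

$$\rho_1\chi^2\le-g^Td\le\rho_2\chi^2,\qquad\|d\|^2\le-c_2\,g^Td. \tag{3.2}$$

Hence $\|d\|\le c_2\chi$, which gives the second inequality in (3.1).

Let $\tilde d$ be obtained from $d$ by setting to zero the components that point out of $K$ at $x$. This does not change the projected path, and the right derivative of $f$ along that path is $g^T\tilde d$. A free variable at its lower bound has $g_i<0$, and one at its upper bound has $g_i>0$. Therefore $g^T\tilde d\le\Delta\le g^Td$.

For $0<\alpha\le1$ write $[x+\alpha d]^+=x+\alpha\tilde d+\xi$. Only free variables can have $\xi_i\neq0$. If $g_i\xi_i>0$, the bound that was crossed lies in the direction of $-g_i$. By Lemma 3.1 its distance from $x_i$ is at least $a|g_i|$. Thus

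$$g_i\xi_i\le|g_i|\big(\alpha|d_i|-a|g_i|\big)\le\frac{\alpha^2d_i^2}{4a}.$$

It follows that

$$f([x+\alpha d]^+)\le f(x)+\alpha\Delta+\Big(\frac\Lambda2+\frac1{4a}\Big)\alpha^2\|d\|^2 .$$

Since $\|d\|^2\le-c_2\Delta$, condition (2.6) holds whenever $\alpha\le\min\{1,\bar\alpha\}$, where

$$\bar\alpha=\frac{1-\sigma}{c_2\,(\Lambda/2+1/(4a))}.$$

This proves the first inequality with $c_1=\sigma\rho_1\min\{1,\beta\bar\alpha\}$.

For the third inequality, mark quantities at $x^{k+1}$ by a subscript $+$ and put $s=x_+-x$. Let $e$ agree with $-ag_+$ on $F(x_+)$ and with $\hat x_+-x_+$ elsewhere. By Lemma 3.1 and (2.3),

$$x_++e\in K,\qquad-g_+^Te\ge a\chi_+^2,\qquad\|e\|\le\sqrt{\bar a}\,\chi_+.$$

Also $g^Ts\le\frac\Lambda2\|s\|^2$, because $f(x_+)\le f(x)$. Applying (2.4) with $y=x+s+e$, we obtain

$$\begin{aligned}
a\chi_+^2&\le-g^T(s+e)+g^Ts+\Lambda\|s\|\|e\|\\
&\le\big(1+c_2+\tfrac12\Lambda c_2^2\big)\chi^2+(1+\Lambda c_2)\sqrt{\bar a}\,\chi\chi_+.
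\end{aligned}$$

If $\chi_+\ge\chi$, division by $a\chi_+$ gives the required bound. Otherwise it holds because $c_3\ge1$. □

The next two lemmas are purely geometric. Fix $c\in(0,1]$. For $\eta\ge0$, an *$\eta$-chain* in $R^\nu$ consists of points $z_0,\dots,z_N$, vectors $v_0,\dots,v_{N-1}$ of norm at most one, and positive numbers $\ell_k\ge\|z_{k+1}-z_k\|$ such that

$$v_k^T(z_j-z_k)\le-c\ell_k+\eta(t_j-t_k)\qquad(0\le k<j\le N), \tag{3.3}$$

where $N\ge1$ and $t_k=\sum_{i<k}\ell_i$. Its *length* is $T=t_N$, and its *depth* is

$$h=\max\{v_k^T(z_i-z_k)+c\ell_k:\ 0\le i\le k<N\}. \tag{3.4}$$

In particular, $h\ge c\ell_k$ for every $k$. When $\eta=0$, each $v_k$ defines a half-space containing all later points, and $h$ measures how far earlier points stick out of these half-spaces. The slack $\eta$ is needed only for the induction.

**Lemma 3.3.** *For every $\nu\ge0$ there is $\kappa_\nu\ge1/c$, depending only on $\nu$ and $c$, such that every $\eta$-chain in $R^\nu$ satisfies*

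$$T\le\kappa_\nu(h+\eta T).$$

**Proof.** For $\nu=0$, (3.3) with $j=k+1$ gives $\eta\ge c$, so $\kappa_0=1/c$ works. Let $\nu\ge1$ and put

$$\kappa=\kappa_{\nu-1},\quad\delta=\frac1{8\kappa},\quad\epsilon=\frac{\delta}{2\nu},\quad\lambda=\frac1{12\kappa},\quad P=h+\eta T.$$

We shall choose $\kappa_\nu\ge4\kappa$, so we may suppose that $\eta\le1/(4\kappa)$.

*(a) Decomposition of the chain.* For $p<q$, the *piece* $I=[p,q]$ is the chain formed by $z_p,\dots,z_q$ and the $v_k,\ell_k$ with $p\le k<q$. Denote its length by $T_I$ and its depth by $h_I$, so that $h_I\le h$. Call $I$ *long* if $T_I>2\kappa h_I$.

Suppose that a unit vector $e$ satisfies $|v_k^Te|\le\delta$ for $p\le k<q$. Project the points and vectors of $I$ onto $e^\perp$, keeping the numbers $\ell_k$. Each product $v_k^T(z_j-z_k)$ changes by at most $\delta|t_j-t_k|$. The result is an $(\eta+\delta)$-chain in dimension $\nu-1$, of depth at most $h_I+\delta T_I$. By induction,

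$$T_I\le\kappa h_I+\kappa(\eta+2\delta)T_I\le\kappa h_I+\tfrac12T_I,$$

so $I$ is not long.

For a long piece, therefore, the support function of $\operatorname{conv}\{\pm v_k:p\le k<q\}$ exceeds $\delta$ on the unit sphere. This set thus contains the ball of radius $\delta$ about the origin. Among these $v_k$ choose a basis $v'_1,\dots,v'_\nu$ with largest absolute determinant. By Cramer's rule, each $v_k$ of the piece has coordinates in $[-1,1]$ in this basis. The same is then true of every vector of norm at most $\delta$.

Put $w_I=(v_1'+\dots+v_\nu')/(2\nu)$. Every vector within distance $\epsilon$ of $w_I$ has coordinates in $[0,1/\nu]$. Hence

$$\{w:\|w-w_I\|\le\epsilon\}\subset Q_I:=\operatorname{conv}\{0,v_p,\dots,v_{q-1}\}. \tag{3.5}$$

Starting at $z_0$, cut off the shortest long initial piece, and repeat as long as possible. This yields a family $\mathcal I$ of consecutive long pieces, followed by a possibly empty remainder of length at most $2\kappa P$. If $\mathcal I$ is empty, we are done. A single step is never long, and a piece $I\in\mathcal I$ is no longer long when its last step is removed. Consequently

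$$T_I\le2\kappa h_I+h_I/c\le3\kappa h_I\le3\kappa P\qquad(I\in\mathcal I). \tag{3.6}$$

*(b) A bound for the diameter.* By (3.3) and (3.4), $v_k^T(z_j-z_k)\le P$ for all $j$ and $k$. Let $z_I$ be the first point of $I\in\mathcal I$. By (3.6), $w^T(z_j-z_I)\le4\kappa P$ for all $w\in Q_I$ and all $j$. Maximizing over the ball (3.5) gives

$$w_I^T(z_j-z_I)+\epsilon\|z_j-z_I\|\le4\kappa P.$$

For $I,J\in\mathcal I$, take $z_j=z_J$ and add the inequality with $I$ and $J$ exchanged. This shows that

$$\|w_I-w_J\|\le\epsilon\quad\Longrightarrow\quad\|z_I-z_J\|\le8\kappa P/\epsilon.$$

The $w_I$ lie in the unit ball. By comparison of volumes, a maximal subfamily of them with mutual distances greater than $\epsilon$ has at most $(3/\epsilon)^\nu$ members. Moreover, every point of the polygon through $z_0,\dots,z_N$ is within distance $5\kappa P$ of some $z_I$. The polygon is thus covered by at most $(3/\epsilon)^\nu$ balls of radius $13\kappa P/\epsilon$. Since it is connected, its diameter $D$ satisfies

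$$D\le\frac{26\kappa}{\epsilon}\Big(\frac3\epsilon\Big)^\nu P. \tag{3.7}$$

*(c) A bound for the sum of the depths.* For $\|w\|\le2$ define

$$\psi_k(w)=\max_{k\le j\le N}\,(w^Tz_j-2\eta t_j).$$

This quantity is nonincreasing in $k$, and $\psi_0(w)-\psi_N(w)\le2(D+P)$.

Let $I=[p,q]\in\mathcal I$, and let $p\le i\le k<q$ attain the maximum that defines $h_I$. For $j\ge q$, (3.3) gives

$$v_k^T(z_j-z_i)\le-h_I+\eta(t_j-t_i).$$

For $p\le k'<q$ and $j\ge q$, it also gives

$$v_{k'}^T(z_j-z_i)\le\eta(t_j-t_{k'})+T_I\le2T_I+\eta(t_j-t_i).$$

The last bound is nonnegative, so it remains valid when $v_{k'}$ is replaced by any element of $Q_I$. By (3.6), $2\lambda T_I\le h_I/2$. Hence every $w\in v_k+\lambda Q_I$ satisfies

$$w^T(z_j-z_i)\le-\tfrac12h_I+2\eta(t_j-t_i)\qquad(j\ge q),$$

and therefore $\psi_p(w)-\psi_q(w)\ge h_I/2$.

The set $v_k+\lambda Q_I$ lies in the ball $\|w\|\le2$, and by (3.5) it contains a ball of radius $\lambda\epsilon$. Averaging over $\|w\|\le2$ and summing over $\mathcal I$, we get

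$$\Big(\frac{\lambda\epsilon}2\Big)^\nu\sum_{I\in\mathcal I}\frac{h_I}2\le2(D+P). \tag{3.8}$$

Finally, $T\le3\kappa\sum_Ih_I+2\kappa P$. By (3.7) and (3.8), the lemma holds with

$$\kappa_\nu=2\kappa+12\kappa\Big(\frac2{\lambda\epsilon}\Big)^\nu\Big[1+\frac{26\kappa}\epsilon\Big(\frac3\epsilon\Big)^\nu\Big].\qquad\square$$

**Lemma 3.4.** *Let $z_0,\dots,z_N,z^*\in R^n$, and let $\ell_k\ge\|z_{k+1}-z_k\|$ be positive numbers such that*

$$\operatorname{dist}\big(z_k,\operatorname{conv}\{z_{k+1},\dots,z_N,z^*\}\big)\ge c\,\ell_k\qquad(0\le k<N). \tag{3.9}$$

*Then $\sum_{k<N}\ell_k\le\Gamma\|z_0-z^*\|$, where $\Gamma$ depends only on $n$ and $c$.*

**Proof.** We may assume that $N\ge1$ and, after translation and scaling, that $z^*=0$ and $\|z_0\|=1$. Put $\kappa=\kappa_n$. Projecting $z_k$ onto the convex hull in (3.9), we find a unit vector $v_k$ with

$$v_k^Ty\le v_k^Tz_k-c\ell_k\qquad\text{for }y=0,z_{k+1},\dots,z_N. \tag{3.10}$$

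Thus we have a $0$-chain. The case $y=0$ gives $c\ell_k\le v_k^Tz_k$, and so $\|z_{k+1}\|\le(1+1/c)\|z_k\|\le2\kappa\|z_k\|$. Together with Lemma 3.3, it also shows that every piece $I$ has indices $i\le k$, both preceding its last index, with

$$T_I\le\kappa\,v_k^Tz_i. \tag{3.11}$$

In particular $T\le\kappa\max_i\|z_i\|$, and it remains to bound this maximum.

Let $R=8\kappa^2$, and suppose that $\max_i\|z_i\|\ge R^M$ for an integer $M\ge1$. For $0\le q\le M$, let $k_q$ be the first index with $\|z_{k_q}\|\ge R^q$. Then $\|z_{k_q}\|\le2\kappa R^q\le R^{q+1}/2$. Hence, for $q<M$, the piece $[k_q,k_{q+1}]$ has length at least $R^{q+1}/2$.

Apply (3.11) to this piece, and call the resulting point and vector $y_q=z_i$ and $e_q=v_k$. Since $i\le k<k_{q+1}$,

$$\frac{R^{q+1}}{2\kappa}\le e_q^Ty_q\le\|y_q\|<R^{q+1},\qquad\|z_k\|<R^{q+1}.$$

For $q<q'<M$, (3.10) gives $e_q^Ty_{q'}<R^{q+1}$, whereas $\|y_{q'}\|\ge R^{q+2}/(2\kappa)=4\kappa R^{q+1}$. Consequently

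$$\frac{e_q^Ty_q}{\|y_q\|}\ge\frac1{2\kappa},\qquad\frac{e_q^Ty_{q'}}{\|y_{q'}\|}\le\frac1{4\kappa}.$$

The $M$ unit vectors $y_q/\|y_q\|$ therefore have mutual distances at least $1/(4\kappa)$. Comparison of volumes gives $M\le(1+8\kappa)^n$. We may thus take $\Gamma=\kappa R^{1+(1+8\kappa)^n}$. □

We now return to the algorithm. Given $W\subset R^n$ and $\mu\ge1$, we say that $f$ has *property* $(Q_\mu)$ on $W$ if there is a map $\Phi:K\cap W\to R^n$ with

$$\mu^{-1}\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le\mu\|x-y\|$$

such that $\Phi(\{x\in K\cap W:f(x)\le t\})$ is convex for every $t$. A function that is quasiconvex on a convex set $K\cap W$ has property $(Q_1)$, with $\Phi$ the identity. Another example is a posynomial on a compact box with positive bounds, with $\Phi$ the componentwise logarithm.

Lemma 3.4 cannot be applied to consecutive iterates, because a very short move toward a bound may account for the whole decrease of $f$. We apply it to a subsequence.

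**Lemma 3.5.** *Let $f$ have property $(Q_\mu)$ on $W$. Suppose that the iterates $x^{k_0},\dots,x^N$ lie in $W$ and that the algorithm stops at none of them. Let $x^*\in K\cap W$ satisfy $f(x^*)\le f_N$. Then*

$$\sum_{k=k_0}^N\chi_k\le C\big(\|x^{k_0}-x^*\|+\chi_{k_0}\big),$$

*where $C$ depends only on $n,\mu,\Lambda,c_1,c_2,c_3$.*

**Proof.** Renumber so that $k_0=0$. Put $M=\lceil4(3+\Lambda)/c_1\rceil$ and $B=Mc_3^M$. Divide $0,\dots,N$ into consecutive blocks. The block starting at $k$ is defined as follows.

- If $k+M>N$, it is the last block $\{k,\dots,N\}$.
- If $k+M\le N$ and $\chi_i\ge\chi_k/2$ for $k\le i<k+M$, it is $\{k,\dots,k+M-1\}$, and we call it *steady*.
- Otherwise it ends just before the first $i>k$ with $\chi_i<\chi_k/2$.

Each block has at most $M$ indices. By (3.1), the sum of the $\chi_i$ over the block starting at $k$ is at most $B\chi_k$, and so is the first $\chi_i$ of the next block. By the geometric series, the sum over any run of consecutive nonsteady blocks starting at $k$ is at most $2B\chi_k$. This proves the lemma if no block is steady.

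Otherwise let $p_0<\dots<p_{J-1}$ be the first indices of the steady blocks, and put $p_J=N$. Let $\omega_j$ be the sum of the $\chi_k$ over $p_j\le k<p_{j+1}$, with $\chi_N$ added when $j=J-1$. Then

$$\sum_{k<p_0}\chi_k\le2B\chi_0,\qquad\omega_j\le(B+2B^2)\chi_{p_j}\le3B^2\chi_{p_j}. \tag{3.12}$$

Fix $j<J$ and let $k=p_j$. Since the block is steady,

$$f_{k+M}\le f_k-\tfrac14c_1M\chi_k^2\le f_k-(3+\Lambda)\chi_k^2.$$

On the other hand, if $y\in K$ and $\|y-x^k\|\le\chi_k$, then (2.4) gives

$$f(y)\ge f_k+(g^k)^T(y-x^k)-\tfrac\Lambda2\|y-x^k\|^2\ge f_k-\big(2+\tfrac\Lambda2\big)\chi_k^2.$$

Hence the set $S=\{y\in K\cap W:f(y)\le f_{k+M}\}$ has distance at least $\chi_k$ from $x^k$. It contains $x^{p_{j+1}},\dots,x^{p_J}$ and $x^*$. Its image $\Phi(S)$ is convex and has distance at least $\chi_k/\mu$ from $\Phi(x^k)$.

By (3.1) and (3.12), the hypotheses of Lemma 3.4 hold with

$$z_j=\Phi(x^{p_j}),\quad z^*=\Phi(x^*),\quad\ell_j=\mu c_2\omega_j,\quad c=\frac1{3B^2\mu^2c_2}.$$

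It follows that

$$c_2\sum_{j<J}\omega_j\le\Gamma\|x^{p_0}-x^*\|\le\Gamma\big(\|x^0-x^*\|+2Bc_2\chi_0\big).$$

Together with (3.12), this proves the lemma with $C=2B(1+\Gamma)$. □

If the algorithm stops, it does so at a stationary point. Our main theorem treats the other case. Its part (i) contains [20, Theorem 3.1].

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let Algorithm 2.1 generate an infinite sequence $\{x^k\}$.*

*(i) Every accumulation point is stationary. If $f$ is bounded below on $K$, then $\sum_k\chi_k^2\le(f_0-\inf_Kf)/c_1$.*

*(ii) Suppose that $f$ has property $(Q_\mu)$ on a neighborhood of one accumulation point $\bar x$. This holds, in particular, if $f$ is quasiconvex on the feasible part of a ball about $\bar x$. Then $x^k\to\bar x$, and both $\sum_k\|x^{k+1}-x^k\|$ and $\sum_kr(x^k)$ are finite.*

*(iii) Suppose that $f$ has property $(Q_\mu)$ on $K$, for example that it is quasiconvex on $K$, and that (1.1) has a solution $x^*$. Put $E=\|x^0-x^*\|+\chi_0$. Then $\{x^k\}$ converges to a stationary point, and*

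$$\sum_{k=0}^\infty r(x^k)\le\sum_{k=0}^\infty\chi_k\le CE,\qquad\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le c_2CE, \tag{3.13}$$

*where $C$ depends only on $n,\mu,\Lambda,\rho_1,\rho_2,a,\bar a,\sigma,\beta$. In particular, at most $CE/\varepsilon$ iterates satisfy $r(x^k)\ge\varepsilon$. If $f$ is convex on $K$, then the limit solves (1.1) and*

$$\sum_{k=0}^\infty\big(f_k-f(x^*)\big)\le C(1+C+c_2C)E^2, \tag{3.14}$$

*so that $f_k-f(x^*)=o(1/k)$.*

**Proof.** (i) The bound follows by summing the first inequality of (3.1). If an accumulation point $\bar x$ exists, then $f_k\downarrow f(\bar x)$, and the same summation gives $\chi_k\to0$. Since $r\le\chi$ and $r$ is continuous, $r(\bar x)=0$.

(ii) Let the neighborhood $W$ contain the ball of radius $\delta>0$ about $\bar x$, and take $C$ from Lemma 3.5. As in (i), $\chi_k\to0$ and $f(\bar x)\le f_k$ for all $k$. We can therefore choose $k_0$ with

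$$\|x^{k_0}-\bar x\|+c_2C\big(\|x^{k_0}-\bar x\|+\chi_{k_0}\big)<\delta.$$

If $x^{k_0},\dots,x^N\in W$, then Lemma 3.5 with $x^*=\bar x$, together with (3.1), gives $\|x^{N+1}-\bar x\|<\delta$. By induction, all later iterates lie in $W$. Lemma 3.5 now gives $\sum_k\chi_k<\infty$, so both series converge. Thus $\{x^k\}$ is a Cauchy sequence, and its limit is $\bar x$.

(iii) Lemma 3.5 with $W=K$, $k_0=0$ and $N\to\infty$ gives (3.13). Hence the sequence converges, and its limit is stationary by (i). If $f$ is convex, then (2.4) and (3.13) yield

$$f_k-f(x^*)\le-(g^k)^T(x^*-x^k)\le\chi_k\big(\chi_k+\|x^k-x^*\|\big)\le(1+C+c_2C)E\,\chi_k.$$

Summation proves (3.14), which shows that the limit is a solution. The terms in (3.14) are nonincreasing and summable, so they are $o(1/k)$. □

**Remark**

(1) A standard safeguard makes Assumption 3.1 automatic (compare [15] and [16, Lemma 4.1]). Suppose that only pairs with $s^Ty\ge\tau\|s\|^2$ are stored, where $\tau>0$ is fixed. Each update (2.7) then satisfies

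$$\|H_+\|\le(1+\Lambda/\tau)^2\|H\|+1/\tau,\qquad\|H_+^{-1}\|\le\|H^{-1}\|+\Lambda^2/\tau.$$

At most $m$ updates are applied to $\theta I$, and principal submatrices inherit the eigenvalue bounds. With this safeguard, the iterates converge to a solution of every solvable convex problem that satisfies Assumption 3.2. We make no claim about unsafeguarded runs that violate Assumption 3.1.

(2) Lemma 3.4 applies to other descent methods. Let $f$ be convex and differentiable on $R^n$, with a minimizer $x^*$. Suppose that a sequence with nonzero gradients and steps satisfies the descent condition of [1],

$$f_k-f_{k+1}\ge c\,\|g^k\|\,\|x^{k+1}-x^k\|.$$

By convexity, every $y$ with $f(y)\le f_{k+1}$ has $\|y-x^k\|\ge c\|x^{k+1}-x^k\|$. Hence the length of the sequence is at most $\Gamma\|x^0-x^*\|$. This is a convex counterpart of the convergence theorem of [1] for analytic functions.

## 4. Examples

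The two examples below show limits of Theorem 3.1. They use general symmetric positive definite matrices in (2.5), and we do not claim that these matrices arise from (2.7). All variables are free and all iterates are interior, so $\Delta_k=(g^k)^Td^k$.

**Example 4.1** (The upper eigenvalue bound cannot be allowed to grow). Let $1\le\tau_0\le\tau_1\le\cdots$ tend to infinity, however slowly. We construct a convex function with Lipschitz continuous gradient on $K=[-3,3]^2$, and matrices $\overline H^k$ with eigenvalues in $[\frac12,10\tau_k^2]$, for which the iterates do not converge.

Replacing $\tau_k$ by $\min\{\tau_k,\sqrt{k+1}\}$, we may assume that $\tau_k^2\le k+1$. Fix $\epsilon>0$ with $\bar a\epsilon<1$ and $\sigma(1+\epsilon)\le\frac12$. Divide the indices into consecutive blocks $j=0,1,\dots$ of nondecreasing sizes $n_j$, such that $\tau_k\ge2^j$ on block $j$. On that block put $\delta_k=\epsilon2^{-j-1}/n_j$. Then $\delta_k$ is nonincreasing, and

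$$\sum_k\delta_k=\epsilon,\qquad\sum_k\tau_k\delta_k=\infty,\qquad\tau_k^2\delta_k\le(k+1)\delta_k\le\epsilon.$$

Let $x^k$ have polar radius $R_k=1+\sum_{i\ge k}\delta_i<2$ and polar angle $\sum_{i<k}\tau_i\delta_i$. The angular increments tend to zero and have an infinite sum. Hence every point of the unit circle is an accumulation point.

Let $f(x)=\phi(\|x\|)$, where $\phi'=0$ on $[0,1]$ and $\phi'(R_k)=\delta_k$. Take $\phi'$ affine on each $[R_{k+1},R_k]$ and constant beyond $R_0$. The slopes of $\phi'$ lie in $[0,1]$, so $f$ is convex and $\nabla f$ is Lipschitz continuous. Both variables are free at $x^k$, because $\bar a\delta_k<1$.

In the radial and tangential frame at $x^k$ we have $g^k=(\delta_k,0)^T$ and $x^{k+1}-x^k=\delta_k(-p,q)^T$, where

$$p=1+\frac{R_{k+1}(1-\cos(\tau_k\delta_k))}{\delta_k}\in[1,1+\epsilon],\qquad q=\frac{R_{k+1}\sin(\tau_k\delta_k)}{\delta_k}\in[0,2\tau_k].$$

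In this frame take

$$\overline H^k=\begin{pmatrix}p&-q\\-q&\frac12+\frac{q^2}{p-1/2}\end{pmatrix}.$$

Its eigenvalues are $\frac12$ and $p+q^2/(p-\frac12)\le10\tau_k^2$, and $d^k=x^{k+1}-x^k$. The unit step is accepted, since

$$f_k-f_{k+1}=\tfrac12\delta_k(\delta_k+\delta_{k+1})\ge\sigma p\,\delta_k^2=-\sigma(g^k)^Td^k.$$

Thus the algorithm generates the divergent sequence $\{x^k\}$.

**Example 4.2** (The constant must depend on the dimension). Let $K=R^n$, let $x^0=(1,0,\dots,0)^T$, and let $f(x)=\frac12\sum_i\lambda_ix_i^2$. Here $\lambda_1=1/18$, and the other $\lambda_i\in(0,1/18]$ are chosen below.

The run has stages $i=1,\dots,n-1$. During stage $i$, the matrix is the identity except for the block

$$\begin{pmatrix}1&-4\\-4&17\end{pmatrix}$$

in positions $i,i+1$. After the last stage it is the identity. All eigenvalues lie in $[1/18,18]$. Therefore $f(x^k+d^k)\le f_k+\frac12(g^k)^Td^k$, and unit steps are accepted.

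Before stage $i$ we have $x_{i+1}=0$, so the run up to that point does not depend on $\lambda_{i+1}$. Let $\xi>0$ be the value of $x_i$ at the start of the stage. If $\lambda_{i+1}$ were zero, each step of the stage would replace $(x_i,x_{i+1})$ by

$$\big((1-\lambda_i)x_i,\ x_{i+1}+4\lambda_ix_i\big),$$

and $x_{i+1}$ would tend to $4\xi$. Choose the number of steps so that $x_{i+1}>2\xi$ at the end of the stage. By continuity, we can then choose $\lambda_{i+1}>0$ so small that this inequality still holds.

After the last stage, $x_n>2^{n-1}$, although $x^*=0$ and $E\le2$. Hence the constant $C$ in (3.13) must grow at least exponentially with $n$, even for strictly convex quadratics with $\Lambda,\rho_1,\rho_2$ fixed. The constant given by our proof is much larger than this lower bound, and we have not determined its best order of growth.
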